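# Minimax Excess Risk of Learning First-Order Methods for Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many training instances are needed before a learned first-order method has a better distribution-free guarantee than the worst-case optimal method, which uses no data. For $K$-step methods learned from $N$ convex quadratics, we prove that the minimax excess risk is the worst-case optimal value times $\operatorname{sech}^2(\log N/(4K+2))$, up to a factor that tends to one as $K$ grows, uniformly in $N$. No subexponential number of samples improves the leading constant, and halving it takes $(1+\sqrt2)^{4K+o(K)}$ samples. A least-squares learner attains this rate, and it needs only polynomially many samples to compete with methods that have a good worst-case certificate. On smooth convex functions, the threshold remains exponential when the parameters lie in a fixed, large enough box. Without a box, the minimax excess risk equals the worst-case optimal value for every $N$ and every $K\ge2$.

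## 1 Introduction

First-order methods are the default tool for large convex problems. Over a fixed budget of $K$ iterations, their accuracy is set by their step sizes and momentum coefficients, and there are two established ways to choose these.

Worst-case design chooses them for an entire function class. The performance estimation problem (PEP) [1, 2] computes the worst-case loss of a given method, and minimizing this loss leads to the optimized gradient method (OGM) [3]. This approach needs no data, but it cannot exploit the instances that actually occur.

Learning to optimize (L2O) minimizes the average loss over $N$ sampled instances. The resulting methods can be fast on typical instances and diverge on rare ones. Ranjan, Park, and Stellato [4] connect the two approaches through distributionally robust L2O (DR-L2O). Their Theorem 2 bounds the true risk of the learned method in two ways: by the in-sample optimum plus a slack, and by the worst-case optimal value. Only the first bound uses the data, and its slack decays as $N^{-1/q}$ with $q$ of order $K^2$. For capped losses, polynomially many samples suffice [5–7], so one might expect a better analysis to give the same conclusion here. Appendix A discusses this literature.

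In this work, we ask how many samples *any* learner needs before a bound of the first kind improves on the second. The answer is exponential in $K$, even for one-dimensional quadratics. We make three contributions.

1. **Sharp minimax rate.** On quadratics, we determine the minimax excess risk for all $N$ and $K$ up to a factor $1+O(\log K/K)$ (Theorem 2). The main tool is a new inequality for orthogonal polynomials (Proposition 1).

2. **An optimal learner.** Adding synthetic instances to L2O attains this rate. Its expected risk is at most that of any method plus $O(K^2/N)$ times the worst-case loss of that method (Theorem 1).

3. **Smooth convex functions.** In the bounded setting of [4], the threshold is $\log N=\Theta(K)$ (Theorem 3), which limits every choice of Wasserstein radius (Proposition 2). With unbounded parameters, no amount of data improves on OGM in the minimax sense (Theorem 4).

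## 2 First-order algorithms and minimax excess risk

An *instance* $z=(f,x^0)$ consists of a convex $L$-smooth function $f\colon\mathbf R^d\to\mathbf R$ and a point within distance $R_0$ of a minimizer $x^\star$. We set $L=R_0=1$, since all risks scale with $LR_0^2$. Let $\mathcal F$ be the set of instances, and let $\mathcal Q\subset\mathcal F$ consist of those with quadratic $f$. Statements about $\mathcal Q$ hold for every $d\ge1$, and statements about $\mathcal F$ assume $d\ge K+1$. Throughout, $K,N\ge1$,
$$n=2K+1,\qquad m=K(K+1)/2,$$
and $T_n$ is the Chebyshev polynomial of the first kind.

### 2.1 First-order algorithms

**Assumption 1 (Fixed-step methods).** A parameter $\theta\in\mathbf R^m$ defines the iterates and the loss
$$x^{k+1}=x^k-\sum_{i=0}^k\theta^k_i\nabla f(x^i),\quad k=0,\dots,K-1,\qquad \ell(\theta,z)=f(x^K)-f(x^\star).$$

We write $\Theta_{\rm GD}$ for the gradient descent schedules, which have $\theta^k_k\ge0$ and $\theta^k_i=0$ for $i<k$. For an instance set $\mathcal Z$, the worst-case loss is $W_{\mathcal Z}(\theta)=\sup_{z\in\mathcal Z}\ell(\theta,z)$. Its minimum over $\mathbf R^m$ is known in both cases [3, 8, 9]:
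$$W^\star_{\mathcal Q}=\frac1{2n^2},\qquad W^\star_{\mathcal F}=\frac1{2\vartheta_K^2}\le 8W^\star_{\mathcal Q}.$$
Here the positive numbers $\vartheta_0,\dots,\vartheta_K$ are defined by
$$\vartheta_{-1}=0,\qquad \vartheta_k^2-\vartheta_k=\vartheta_{k-1}^2\quad(k<K),\qquad \vartheta_K^2-\vartheta_K=2\vartheta_{K-1}^2.$$
The first value is attained by the Chebyshev method, which can be written either in $\Theta_{\rm GD}$ or in $[0,4]^m$ (see Appendix B.4). The second is attained by OGM, whose coefficients lie in $[0,3]$.

### 2.2 Minimax excess risk

The *risk* under a distribution $\mathbf P$ on $\mathcal Z$ is $\mathcal R(\theta,\mathbf P)=\mathbf E_{z\sim\mathbf P}\,\ell(\theta,z)$. A *learner* is a possibly randomized map from i.i.d. samples $\hat z_1,\dots,\hat z_N\sim\mathbf P$ to a parameter $\hat\theta\in\Theta$. It sees each training instance in full. We study
$$\mathcal M_N(\mathcal Z,\Theta)=\inf_{\hat\theta}\ \sup_{\mathbf P}\Big\{\mathbf E\,\mathcal R(\hat\theta,\mathbf P)-\inf_{\theta\in\Theta}\mathcal R(\theta,\mathbf P)\Big\}.$$
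If $\Theta$ contains a worst-case optimal method, ignoring the data gives $\mathcal M_N(\mathcal Z,\Theta)\le W^\star_{\mathcal Z}$. The ratio $\mathcal M_N/W^\star_{\mathcal Z}$ therefore measures what the samples contribute. Our results express it through
$$H(\gamma)=\operatorname{sech}^2\Big(\frac{\log\max\{\gamma,1\}}{2n}\Big).$$
This function is nonincreasing. Since $\cosh(x+y)\le e^y\cosh x$ for $y\ge0$, it satisfies
$$H(\gamma/c)\le c^{1/n}H(\gamma),\qquad c\ge1. \tag{1}$$

## 3 Learning from quadratic instances

### 3.1 Polynomial formulation

On a quadratic with Hessian $Q$, we have $x^K-x^\star=p_\theta(Q)(x^0-x^\star)$, where $\deg p_\theta\le K$ and $p_\theta(0)=1$. Define $q_\theta(s)=s\,p_\theta(s^2)$. Let $V$ be the space of odd real polynomials of degree at most $n$, and let $V_1=\{q\in V\mid q'(0)=1\}$. Then $\dim V=K+1$ and $q_\theta\in V_1$.

Let $\xi_j$ be the coordinates of $x^0-x^\star$ in an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_j$. Let $\mu_z$ be the symmetric probability measure on $[-1,1]$ with mass $\xi_j^2/2$ at each of $\pm\sqrt{\lambda_j}$ and the remaining mass at zero. Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $\|\cdot\|_\infty$ for the maximum norm on $[-1,1]$. With $\nu=\mathbf E_{z\sim \mathbf P}\,\mu_z$,
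$$\ell(\theta,z)=\tfrac12\|q_\theta\|_{\mu_z}^2,\qquad \mathcal R(\theta,\mathbf P)=\tfrac12\|q_\theta\|_\nu^2,\qquad W_{\mathcal Q}(\theta)=\tfrac12\|q_\theta\|_\infty^2 .$$

### 3.2 Augmented learning to optimize

Let $\mathbf P_{\rm arc}$ be the law of the scalar instance with $f(x)=\cos^2(\varphi)x^2/2$ and $x^0=1$, where $\varphi$ is uniform on $[0,\pi]$. We add it to the training set with weight $\omega=12(K+1)^2$:
$$\underset{\theta\in\mathbf R^m}{\text{minimize}}\quad\sum_{i=1}^N\ell(\theta,\hat z_i)+\omega\,\mathcal R(\theta,\mathbf P_{\rm arc}). \tag{A-L2O}$$
This is a least-squares problem in the $K$ free coefficients of $p_\theta$. The following guarantee is proved in Appendix B.1.

**Theorem 1.** *Problem (A-L2O) has a solution $\hat\theta\in\Theta_{\rm GD}$. For every distribution $\mathbf P$ on $\mathcal Q$,*
$$\mathbf E\,\mathcal R(\hat\theta,\mathbf P)\le\inf_{\theta\in\mathbf R^m}\Big\{\mathcal R(\theta,\mathbf P)+\frac{\omega}{N+1}\mathcal R(\theta,\mathbf P_{\rm arc})\Big\}\le\inf_{\theta\in\mathbf R^m}\Big\{\mathcal R(\theta,\mathbf P)+\frac{\omega}{N+1}W_{\mathcal Q}(\theta)\Big\}.$$

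Thus $O(CK^2/\eta)$ samples suffice to match, within $\eta W^\star_{\mathcal Q}$, every method whose worst-case loss is at most $CW^\star_{\mathcal Q}$.

### 3.3 Minimax rate

We now remove the restriction on the competing methods. The proof is in Appendices B.3 and B.4.

**Theorem 2.** *Let $\Theta=\mathbf R^m$ or $\Theta=\Theta_{\rm GD}$. For all $N$ and $K$,*
$$(5n)^{-4/n}\ \le\ \frac{\mathcal M_N(\mathcal Q,\Theta)}{W^\star_{\mathcal Q}\,\operatorname{sech}^2\big(\frac{\log N}{4K+2}\big)}\ \le\ (5n)^{4/n}.$$
*The upper bound is attained by (A-L2O) when $N\ge3n(n+1)^2$, and by the Chebyshev method otherwise. The lower bound uses only one-dimensional instances.*

**Remark 1 (Regimes).** The factor $(5n)^{4/n}$ is at most $37$ and tends to one. If $\log N=o(K)$, then $\mathcal M_N=(1+o(1))W^\star_{\mathcal Q}$. Reaching a fixed fraction $\eta\in(0,1)$ of $W^\star_{\mathcal Q}$ takes $\log N=4K\operatorname{arccosh}(\eta^{-1/2})+o(K)$. For all $N$ and $K$, the rate is $K^{-2}N^{-1/(2K+1)}$ up to absolute constants. A single step size is therefore learned at rate $N^{-1/3}$.

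**Remark 2 (Plain L2O).** For $d\ge K$, the largest excess risk of L2O over $\mathbf R^m$ is infinite for every $N$. To see this, mix $(x^2/2,1)$ with an instance that excites $K$ distinct eigenvalues in $(0,\sigma^2]$. With positive probability only the latter is sampled, and $p_{\hat\theta}$ then vanishes at these eigenvalues. The loss on the former is unbounded as $\sigma\to0$.

The upper bound in Theorem 2 rests on a dichotomy. If a distribution is hard for every method, then its risk controls the worst-case loss, and the penalty in Theorem 1 is small. Otherwise the optimal risk is itself small. To quantify this, define
$$v(\mu)=\min_{q\in V_1}\|q\|_\mu^2,\qquad \Gamma(\mu)=\sup_{q\in V\setminus\{0\}}\frac{\|q\|_\infty^2}{\|q\|_\mu^2}.$$

**Proposition 1.** *Every symmetric probability measure $\mu$ on $[-1,1]$ with infinite support satisfies*
$$v(\mu)\le C_n\,\frac{H(\Gamma(\mu))}{n^2},\qquad C_n=\big(en(n+1)\big)^{1/n}.$$

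We prove this inequality in Appendix B.2.

## 4 Learning from smooth convex instances

All proofs for this section are in Appendix C.

### 4.1 Bounded parameter sets

The analysis in [4] restricts the parameters to a box. A box of constant side length does not remove the exponential threshold.

**Theorem 3.** *Fix $B>4$. Let $\Theta$ be a box with $[0,B]^m\subseteq\Theta\subseteq[-B,B]^m$, and let $\mathcal Z\in\{\mathcal Q,\mathcal F\}$.*

*(i) If $8n\sqrt N\le T_n(\sqrt B/2)$, then $\mathcal M_N(\mathcal Z,\Theta)\ge(5n)^{-4/n}H(N)\,W^\star_{\mathcal Q}$.*

*(ii) For every $N$,*
$$\mathcal M_N(\mathcal Z,\Theta)\le\min\Big\{W^\star_{\mathcal Z},\ (2+B)^{2K}\,\frac{1+\sqrt{m\log(3BKN)}}{\sqrt N}\Big\}.$$

Condition (i) allows $N$ to be exponential in $K$. If $\log N=o(K)$, then
$$\mathcal M_N(\mathcal Q,\Theta)=(1+o(1))W^\star_{\mathcal Q},\qquad \mathcal M_N(\mathcal F,\Theta)\ge(1/8-o(1))W^\star_{\mathcal F}.$$
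Both quantities are $o(K^{-2})$ once $N\ge(2+B)^{5K}$.

The same obstruction applies to high-probability certificates. Let $\widehat{\mathbf P}_N$ be the empirical distribution.

**Proposition 2.** *Assume the hypotheses of Theorem 3(i), and let $\beta<1/3$. Suppose that a learner and a number $\Delta$ satisfy*
$$\mathcal R(\hat\theta,\mathbf P)\le\inf_{\theta\in\Theta}\mathcal R(\theta,\widehat{\mathbf P}_N)+\Delta$$
*with probability at least $1-\beta$, for every $\mathbf P$ on $\mathcal Q$. Then $\Delta\ge(5n)^{-4/n}H(N)\,W^\star_{\mathcal Q}$.*

The first bound in [4, Theorem 2] has this form, with $\Delta=\varepsilon\,\mathrm{Lip}(\ell)$. For subexponential $N$, no distribution-free radius can make its slack smaller in order than the worst-case bound. This remains true under any other ambiguity set.

### 4.2 Unbounded parameter sets

On quadratics, the minimax excess risk vanishes as $N\to\infty$ even without a box. On smooth convex functions, it does not decrease at all.

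**Theorem 4.** *For every $K\ge2$ and every $N$, we have $\mathcal M_N(\mathcal F,\mathbf R^m)=W^\star_{\mathcal F}$.*

In this setting, the learner that discards its data and returns OGM is exactly minimax optimal.

## 5 Conclusion

We determined the minimax excess risk of learning a fixed-step method from quadratics, and located the sample threshold on smooth convex functions. On quadratics, competing with all methods takes exponentially many samples, while competing with certified methods takes polynomially many. This gives a statistical reason to combine L2O with worst-case analysis.

Our lower bounds are worst-case over distributions, so they do not deny that learning helps on particular ones. They also concern the uncapped loss of fixed-step methods, and do not cover safeguards that react to the instance. Two questions remain open: the exact constant for smooth convex functions in a box, and whether DR-L2O itself attains the rate of Theorem 2.

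## Appendix A. Related works

### A.1 Sample complexity of parameter tuning

Gupta and Roughgarden [5] initiated the learning theory of step sizes, and [6, 7] extend their polynomial bounds to other algorithms, costs, and schedules. Sharma [10] proves a quadratic fat-shattering lower bound for schedules under a capped iteration count. These works use bounded costs, for which divergence on a rare instance is cheap.

Wang et al. [11] analyze the tuning of one step size that is allowed to diverge. Lawrence et al. [12] show that unbounded losses can defeat validation-based selection in stochastic optimization. To our knowledge, the minimax excess risk of learning a $K$-step method under the loss used in PEP has not been determined before.

### A.2 Average-case and robust design

For a known spectral distribution, the optimal method is given by orthogonal polynomials [13]. Sambharya and Stellato [14] solve the empirical problem in closed form for up to three steps. Sambharya et al. [15] regularize L2O with the PEP value, and [4] replaces this penalty by a Wasserstein ball. Theorem 1 is an oracle inequality for a penalty of the first type, and Theorem 2 shows that it is minimax optimal.

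### A.3 Proof techniques

The lower bound in Theorem 2 is a two-point argument [16] with an unseen rare instance. Fractional rates governed by Chebyshev growth also arise in stable extrapolation [17]. The leave-one-out argument for Theorem 1 follows [18, 19].

Proposition 1 uses the classical parametrization of recurrence coefficients by canonical moments [20]. Its first step is a real form of the standard growth bound for the Szegő recursion. The new step combines this bound with an estimate of $v(\mu)$ in the same parameters. Theorem 4 adds a no-free-lunch argument to the hard function of Drori [9], in a form close to that of [21].

## Appendix B. Proofs for Section 3

Let $\mu_{\rm arc}$ be the arcsine law on $[-1,1]$, which is the measure associated with $\mathbf P_{\rm arc}$. Write $\|\cdot\|_{\rm arc}$ for its norm. The polynomials $\sqrt2\,T_k$ with odd $k\le n$ form an orthonormal basis of $V$ for this norm, so
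$$\|q\|_\infty^2\le(n+1)\|q\|_{\rm arc}^2,\qquad q\in V. \tag{2}$$

### B.1 Proof of Theorem 1

Let $\mu$ be a finite symmetric measure on $[-1,1]$ with infinite support. The minimizer $q(s)=s\,p(s^2)$ of $\|q\|_\mu^2$ over $V_1$ is unique and satisfies
$$\int p(s^2)\,s^{2j}\,s^4\,d\mu=0,\qquad j=0,\dots,K-1.$$
Hence $p$ is the degree-$K$ orthogonal polynomial of a measure on $[0,1]$, and it has $K$ roots in $(0,1)$. Gradient descent with the reciprocal roots as step sizes realizes $p$. Applying this to $\mu=\sum_i\mu_{\hat z_i}+\omega\mu_{\rm arc}$ proves the first claim.

Now draw $N+1$ samples. Let $A_i$ be the inner product of $L^2(\mu_{\hat z_i})$ on $V$, with seminorm $\|\cdot\|_i$, and define
$$A=\sum_{i=1}^{N+1}A_i+\omega\langle\cdot,\cdot\rangle_{\rm arc},\qquad \kappa_i=\max_{h\in V\setminus\{0\}}\frac{\|h\|_i^2}{A(h,h)}.$$
Since $\omega\ge n+1$, inequality (2) gives $\kappa_i\le1/2$. Moreover, $\sum_i\kappa_i\le\sum_i\operatorname{tr}(A^{-1}A_i)\le K+1$.

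Let $q_*$ and $q_i$ minimize the quadratic forms of $A$ and $A-A_i$ over $V_1$, and set $h_i=q_i-q_*$. Since $h_i'(0)=0$, optimality gives $A(q_*,h_i)=0$ and $(A-A_i)(q_i,h_i)=0$. Therefore,
$$\|h_i\|_i^2\le\kappa_iA(h_i,h_i)=\kappa_iA_i(q_i,h_i)\le\kappa_i\|q_i\|_i\|h_i\|_i .$$
The triangle inequality now gives $\|q_i\|_i\le\|q_*\|_i/(1-\kappa_i)$. We have $(1-\kappa)^{-2}\le1+6\kappa$ on $[0,1/2]$ and $6(K+1)(n+1)=\omega$. Using (2) again,
$$\sum_i\|q_i\|_i^2\le\sum_i\|q_*\|_i^2+6(K+1)\|q_*\|_\infty^2\le A(q_*,q_*)\le A(q,q)$$
for every $q\in V_1$.

The polynomial $q_i$ is the output of (A-L2O) on the $N$ samples other than $\hat z_i$. Taking expectations gives
$$2(N+1)\,\mathbf E\,\mathcal R(\hat\theta,\mathbf P)\le(N+1)\|q\|_\nu^2+\omega\|q\|_{\rm arc}^2,$$
which is the first inequality. The second follows from $\mathcal R(\theta,\mathbf P_{\rm arc})\le W_{\mathcal Q}(\theta)$. ∎

### B.2 Proof of Proposition 1

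Let $\phi_k$ be the orthonormal polynomials of $\mu$, with $\phi_{-1}=0$ and $\phi_0=1$. By symmetry, $\phi_k$ has the parity of $k$, and
$$s\phi_k=a_{k+1}\phi_{k+1}+a_k\phi_{k-1},\qquad a_k>0.$$
Their zeros lie in $(-1,1)$, so $\phi_k(1)>0$.

Set $w_0=0$ and $w_k=a_k\phi_{k-1}(1)/\phi_k(1)$ for $k\ge1$. The recurrence at $s=1$ gives $1-w_k=a_{k+1}\phi_{k+1}(1)/\phi_k(1)$. Thus, for $k\ge1$, we have $w_k\in(0,1)$ and
$$a_k^2=(1-w_{k-1})w_k,\qquad \phi_k(1)^2=\frac1{w_k}\prod_{i=1}^{k-1}\frac1{\rho_i},\qquad\text{where }\rho_i=\frac{w_i}{1-w_i}. \tag{3}$$
Define $t_i=\frac12|\log\rho_i|$ for $1\le i<n$ and $t_n=-\frac12\log w_n$. Let $\bar t\ge0$ be the mean of $t_1,\dots,t_n$. We bound both $\Gamma(\mu)$ and $v(\mu)$ in terms of $\bar t$.

**Growth on the interval.** The polynomials $u_k=\phi_k/\phi_k(1)$ satisfy $su_k=(1-w_k)u_{k+1}+w_ku_{k-1}$. Equivalently,
$$u_{k+1}-su_k=\rho_k(su_k-u_{k-1}),\qquad k\ge1.$$
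Fix $|s|<1$ and let $E_k=u_k^2-2su_ku_{k-1}+u_{k-1}^2$. Completing the square gives
$$E_k=(u_{k-1}-su_k)^2+(1-s^2)u_k^2,\qquad E_{k+1}=(u_{k+1}-su_k)^2+(1-s^2)u_k^2.$$
Hence $E_{k+1}\le\max\{1,\rho_k^2\}E_k$. Since $E_1=1-s^2$, we obtain $u_k^2\le\prod_{i<k}\max\{1,\rho_i^2\}$. By (3),
$$\|\phi_k\|_\infty^2\le\frac1{w_k}\prod_{i<k}e^{2t_i}\le2e^{2n\bar t},\qquad1\le k\le n.$$
The last step uses $1/w_k=1+1/\rho_k\le2e^{2t_k}$ for $k<n$ and $1/w_n=e^{2t_n}$. The $K+1$ odd polynomials $\phi_1,\phi_3,\dots,\phi_n$ form an orthonormal basis of $V$, so Cauchy–Schwarz gives
$$\Gamma(\mu)\le(n+1)e^{2n\bar t}. \tag{4}$$

**Product of the recurrence coefficients.** We have $2\cosh t_i=(w_i(1-w_i))^{-1/2}$ for $i<n$, and $\cosh t_n\le w_n^{-1/2}$. By (3) and the convexity of $\log\cosh$,
$$\prod_{i=1}^n\frac1{a_i}=\frac1{\sqrt{w_n}}\prod_{i=1}^{n-1}2\cosh t_i\ge4^K\cosh^n\bar t. \tag{5}$$

**Optimal value.** Let $D_k=|\phi_{2k+1}'(0)|$ and $M_k=\sum_{i=0}^k\phi_{2i}(0)^2$, and write $v=v(\mu)$. Expanding in the orthonormal basis gives $1/v=\sum_{k=0}^KD_k^2$.

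The Christoffel–Darboux formula states that $\sum_{i\le j}\phi_i^2=a_{j+1}(\phi_{j+1}'\phi_j-\phi_j'\phi_{j+1})$. At $s=0$, with $j=2k$ and $j=2k-1$, it gives
$$M_k=a_{2k+1}D_k|\phi_{2k}(0)|,\qquad M_{k-1}=a_{2k}D_{k-1}|\phi_{2k}(0)|.$$
Multiplying these identities and using $\phi_{2k}(0)^2=M_k-M_{k-1}$, we get
$$\frac1{a_{2k}a_{2k+1}}=D_{k-1}D_k\delta_k,\qquad\delta_k=\frac1{M_{k-1}}-\frac1{M_k},\qquad k=1,\dots,K.$$
Together with $1/a_1=D_0$, this yields
$$\prod_{i=1}^n\frac1{a_i}=(D_0\cdots D_{K-1})^2D_K\prod_{k=1}^K\delta_k .$$

We apply the arithmetic–geometric mean inequality twice. First, $\sum_k\delta_k\le1/M_0=1$ gives $\prod_k\delta_k\le K^{-K}$. Second, take the $n$ numbers consisting of $D_K^2$ and two copies of $D_k^2/2$ for each $k<K$. They sum to $1/v$, so
$$(D_0\cdots D_{K-1})^2D_K\le2^K(nv)^{-n/2}.$$
Combining these bounds with (5),
$$\cosh^n\bar t\le(2K)^{-K}(nv)^{-n/2}=\Big(1+\frac1{2K}\Big)^K\sqrt n\,(n^2v)^{-n/2}\le\sqrt{en}\,(n^2v)^{-n/2}.$$
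Thus $n^2v\le(en)^{1/n}\operatorname{sech}^2\bar t$. Finally, (4) and (1) give
$$\operatorname{sech}^2\bar t\le H\big(\Gamma(\mu)/(n+1)\big)\le(n+1)^{1/n}H(\Gamma(\mu)). \qquad ∎$$

### B.3 Proof of the upper bound in Theorem 2

We first bound the cost of the augmentation.

**Lemma 1.** *For every symmetric probability measure $\nu$ on $[-1,1]$ and every $\tau>0$,*
$$v(\nu+\tau\mu_{\rm arc})-v(\nu)\le(1+\tau)\,C_n\,H\big(1/(2\tau)\big)/n^2 .$$

*Proof.* We may assume that $\nu$ has infinite support, by replacing it with $(1-\epsilon)\nu+\epsilon\mu_{\rm arc}$ and letting $\epsilon\to0$. Both values of $v$ converge, since each is upper semicontinuous in $\epsilon$ and is at least $1-\epsilon$ times its value at $\epsilon=0$. Write $\Gamma=\Gamma(\nu)$.

Suppose $\Gamma\le1/\tau$. Test with the minimizer for $\nu$ and apply Proposition 1:
$$v(\nu+\tau\mu_{\rm arc})-v(\nu)\le\tau\Gamma v(\nu)\le C_n\tau\Gamma H(\Gamma)/n^2\le C_nH(1/\tau)/n^2.$$
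The last step uses that $\gamma H(\gamma)$ is nondecreasing, by (1). The claim follows because $H$ is nonincreasing.

Suppose instead that $\Gamma>1/\tau$. Then some $h\in V$ has $\|h\|_\infty=1$ and $\|h\|_\nu^2<\tau$. The probability measure $\mu=(\nu+\tau\mu_{\rm arc})/(1+\tau)$ satisfies $\|h\|_\mu^2<2\tau$, so $\Gamma(\mu)\ge1/(2\tau)$. Proposition 1 bounds $v(\nu+\tau\mu_{\rm arc})=(1+\tau)v(\mu)$ by the claimed quantity, and $v(\nu)\ge0$. ∎

Let $N\ge3n(n+1)^2$ and $\tau=\omega/(N+1)$. Since $\omega=3(n+1)^2$, we have $\tau\le1/n$ and $1/(2\tau)\ge N/(6(n+1)^2)$. By Theorem 1, the excess risk of (A-L2O) is at most $\frac12(v(\nu+\tau\mu_{\rm arc})-v(\nu))$. Lemma 1 and (1) bound this by
$$\big(6e^2n(n+1)^3\big)^{1/n}H(N)\,W^\star_{\mathcal Q}\le(5n)^{4/n}H(N)\,W^\star_{\mathcal Q}.$$

If $N<3n(n+1)^2$, then $N\le(5n)^4$. The Chebyshev method has excess risk at most $W^\star_{\mathcal Q}$, and (1) gives $1\le N^{1/n}H(N)\le(5n)^{4/n}H(N)$. ∎

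### B.4 Proof of the lower bound in Theorem 2

Let $\bar z=(x^2/2,1)$. Scalar instances embed in $\mathbf R^d$ by ignoring the other coordinates. The next lemma gives a distribution that can be solved exactly, but only by methods that fail badly on $\bar z$.

**Lemma 2.** *For every $\sigma\in(0,1)$, there is a distribution $\mathbf P_0$ on scalar quadratic instances with the following properties.*

*(i) Every $\theta\in\mathbf R^m$ satisfies*
$$\sigma\sqrt{W^\star_{\mathcal Q}}\le\sqrt{\mathcal R(\theta,\mathbf P_0)}+\frac{\sqrt{\ell(\theta,\bar z)}}{T_n(1/\sigma)} .$$

*(ii) Each of the sets $\Theta_{\rm GD}$ and $[0,4/\sigma^2]^m$ contains parameters $\theta'$ and $\theta''$ with*
$$\mathcal R(\theta',\mathbf P_0)=0,\qquad \mathcal R(\theta'',\mathbf P_0)\le9\sigma^2W^\star_{\mathcal Q},\qquad\ell(\theta'',\bar z)=0.$$

*Proof.* Let $s_i=\sigma\sin((2i+1)\pi/(2n))$ for $0\le i<K$, and let $s_K=1$. Apply Lagrange interpolation to $q(s)/s$, viewed as a polynomial in $s^2$. The nodes are positive and increasing, so the coefficients at zero alternate in sign. This gives $b_i>0$ such that
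$$q'(0)=\sum_{i=0}^K(-1)^ib_i\,q(s_i),\qquad q\in V. \tag{6}$$

The polynomial $q(s)=(-1)^KT_n(s/\sigma)$ equals $\sin n\varphi$ at $s=\sigma\sin\varphi$. Substituting it into (6) gives
$$n/\sigma=b+b_KT_n(1/\sigma),\qquad b=\sum_{i<K}b_i.$$
Let $\mathbf P_0$ give probability $b_i/b$ to the instance $(s_i^2x^2/2,1)$, for $i<K$. By (6) and Cauchy–Schwarz,
$$1\le b\sqrt{2\mathcal R(\theta,\mathbf P_0)}+b_K\sqrt{2\ell(\theta,\bar z)} .$$
Since $b\le n/\sigma$ and $b_K\le n/(\sigma T_n(1/\sigma))$, part (i) follows.

For part (ii), write $\lambda=\sigma^2\sin^2\varphi$ and set $x^{-1}=x^0$. The iteration
$$x^{k+1}=x^k+(x^k-x^{k-1})-\frac4{\sigma^2}\nabla f(x^k)$$
has all coefficients equal to $4/\sigma^2$. After $K$ steps its polynomial is $p(\lambda)=\cos(n\varphi)/\cos\varphi$, which vanishes at $s_0^2,\dots,s_{K-1}^2$. This defines $\theta'$.

The iteration
$$x^{k+1}=x^k+\frac{2k-1}{2k+3}(x^k-x^{k-1})-\frac{4(2k+1)}{(2k+3)\sigma^2}\nabla f(x^k)$$
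has coefficients in $[0,4/\sigma^2]$. After $k$ steps its polynomial is $\sin((2k+1)\varphi)/((2k+1)\sin\varphi)$. For $\sigma=1$, this is the Chebyshev method.

Let $\theta''$ take $K-1$ of these steps and then one unit gradient step. Then $q_{\theta''}(1)=0$, and $|q_{\theta''}|\le\sigma/(n-2)\le3\sigma/n$ on $[-\sigma,\sigma]$. Both $p_{\theta'}$ and $p_{\theta''}$ have only positive real roots, so gradient descent also realizes them. ∎

From now on, define $\sigma\in(0,1)$ by
$$T_n(1/\sigma)=8n\sqrt N. \tag{7}$$
Since $\operatorname{arccosh}x\le\log(2x)$, we have $\sigma^2\ge(16n)^{-2/n}H(N)$. For $n\ge3$, we also have $(1-1/n)^2\ge e^{-3/n}$ and $256e^3n^2\le(5n)^4$. Therefore,
$$(1-1/n)^2\sigma^2\ge(5n)^{-4/n}H(N). \tag{8}$$

Let $\mathbf P_1$ draw $\bar z$ with probability $\delta=1/(N+1)$, and draw from $\mathbf P_0$ otherwise. Fix a learner, and let $r$ be the larger of its two excess risks. By (8), it suffices to show $r\ge(1-1/n)^2\sigma^2W^\star_{\mathcal Q}$, so we may assume $r\le\sigma^2W^\star_{\mathcal Q}$.

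Write $\mathbf E_j$ for the expectation when the samples come from $\mathbf P_j$. Lemma 2(ii) gives
$$\mathbf E_0\mathcal R(\hat\theta,\mathbf P_0)\le r,\qquad \mathbf E_1\mathcal R(\hat\theta,\mathbf P_1)\le10\sigma^2W^\star_{\mathcal Q}.$$
Under $\mathbf P_1$, all samples come from $\mathbf P_0$ with probability $(1-\delta)^N\ge1/e$. Hence
$$\mathbf E_0\,\ell(\hat\theta,\bar z)\le e(N+1)\,\mathbf E_1\mathcal R(\hat\theta,\mathbf P_1)\le64N\sigma^2W^\star_{\mathcal Q}.$$
Apply $\mathbf E_0$ to Lemma 2(i). Jensen's inequality and (7) give
$$\sigma\sqrt{W^\star_{\mathcal Q}}\le\sqrt r+\frac\sigma n\sqrt{W^\star_{\mathcal Q}},$$
which is the required bound. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 3

By (7), the hypothesis of part (i) is equivalent to $4/\sigma^2\le B$. The parameters $\theta'$ and $\theta''$ of Lemma 2 then lie in $\Theta$. The argument of Appendix B.4 applies unchanged, since $\mathcal Q\subseteq\mathcal Z$.

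For part (ii), the bound $W^\star_{\mathcal Z}$ holds because $\Theta$ contains the Chebyshev method and OGM. For the other bound, translate so that $x^\star=0$, and let $S_k=\sum_{i\le k}\|x^i\|$. Since $\|\nabla f(x)\|\le\|x\|$, we have $S_{k+1}\le(2+B)S_k$, so $S_k\le(2+B)^k$.

Let $\tilde x^i$ be the iterates of a second parameter within distance $\delta$ in the maximum norm. The sums $\Delta_k=\sum_{i\le k}\|x^i-\tilde x^i\|$ satisfy
$$\Delta_{k+1}\le(2+B)\Delta_k+\delta S_k,\qquad\text{so}\qquad\Delta_K\le K\delta(2+B)^K.$$
With $D=(2+B)^{2K}$, the loss therefore lies in $[0,D/2]$ and is $KD$-Lipschitz in $\theta$.

Minimize the empirical risk over a grid of spacing $1/(K\sqrt N)$ in $\Theta$, which has at most $(3BKN)^m$ points. The discretization costs at most $D/\sqrt N$. By Hoeffding's maximal inequality, the expected estimation error is at most $D\sqrt{m\log(3BKN)/N}$. ∎

### C.2 Proof of Proposition 2

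Use $\mathbf P_0$ and $\mathbf P_1$ from Appendix B.4, now with $\delta=1/(2N)$, so that $(1-\delta)^N\ge1/2$. When all samples come from $\mathbf P_0$, the in-sample optimum is zero.

Under sampling from $\mathbf P_0$, the event $\mathcal R(\hat\theta,\mathbf P_0)>\Delta$ therefore has probability at most $\beta$. The event $\mathcal R(\hat\theta,\mathbf P_1)>\Delta$ has probability at most $2\beta$, since otherwise the guarantee would fail under $\mathbf P_1$ with probability greater than $\beta$.

Since $3\beta<1$, some $\theta$ satisfies both $\mathcal R(\theta,\mathbf P_0)\le\Delta$ and $\ell(\theta,\bar z)\le2N\Delta$. Lemma 2(i) and (7) give $\sigma\sqrt{W^\star_{\mathcal Q}}\le(1+1/n)\sqrt\Delta$. The claim follows from (8). ∎

### C.3 Proof of Theorem 4

OGM gives the upper bound. For the lower bound, we hide the minimizer of a hard function in gradients at distant points.

**The hard function.** Define positive numbers $c_k$ and $\gamma_k$ by
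$$\gamma_k^2=c_k-c_{k+1}=\frac{c_k}{2\vartheta_k}\quad(0\le k<K),\qquad\gamma_K^2=\frac{c_K}{\vartheta_K},\qquad c_K=\frac1{2\vartheta_K^2-\vartheta_K},$$
and let
$$f_0(x)=\max_{\alpha\ge0,\ \sum_i\alpha_i\le1}\ \sum_{i=0}^K\Big(\alpha_i(c_i+\gamma_ix_i)-\tfrac12\alpha_i^2\gamma_i^2\Big).$$
This is the conjugate of a $1$-strongly convex function with bounded domain. It is therefore convex and $1$-smooth. Its gradient has entries $\alpha_i\gamma_i$ at the maximizer, and is bounded in norm by some $\Lambda$.

We have $f_0\ge0$, with equality at $x_i=-c_i/\gamma_i$. This point has norm one. Indeed, for $k<K$,
$$c_k^2/\gamma_k^2=2\vartheta_kc_k=4\vartheta_k^2c_{k+1}-4\vartheta_{k-1}^2c_k,$$
so its squared norm telescopes to $(4\vartheta_{K-1}^2+\vartheta_K)c_K=1$.

Let $X_k=\operatorname{span}\{e_0,\dots,e_{k-1}\}$. If $x\in X_k$ with $k<K$, then $\alpha_j=0$ for all $j>k$ at the maximizer. Otherwise, moving mass from $\alpha_j$ to $\alpha_k$ would increase the objective, because $c_k-\alpha_k\gamma_k^2>c_{k+1}\ge c_j$. Thus $\nabla f_0(X_k)\subseteq X_{k+1}$, and $\nabla f_0(0)=\gamma_0e_0$. For $x\in X_K$, choosing $\alpha=e_K$ gives
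$$f_0(x)\ge c_K-\gamma_K^2/2=W^\star_{\mathcal F}.$$

For small $\eta>0$, set $f_\eta=(1-2\eta)f_0+\eta\|x\|^2/2$ and $x^0=0$. Comparing with the minimizer of $f_0$ shows that $\min f_\eta\le\eta/2$ and that the minimizer $x^\star$ of $f_\eta$ has norm at most one. Every method run on $f_\eta$ has $x^K\in X_K$. Its loss is therefore at least
$$W_\eta=(1-2\eta)W^\star_{\mathcal F}-\eta/2 .$$

**Perturbations.** Let $\chi$ be smooth, supported in the ball of radius $1/2$, and equal to one at the origin. Choose $c>0$ so small that $\psi(x)=c\langle x^\star,x\rangle\chi(x)$ has Hessian norm at most $\eta$. For $S\ge1$ and $j=1,\dots,M$, define
$$S_j=4^jS,\qquad y_j=-S_je_0,\qquad\psi_j(x)=S_j^2\,\psi\big((x-y_j)/S_j\big).$$
The supports of the $\psi_j$ are pairwise disjoint and avoid the unit ball.

For $J\subseteq\{1,\dots,M\}$, let $f_J=f_\eta+\sum_{j\in J}\psi_j$. The Hessian of $\eta\|x\|^2/2+\sum_{j\in J}\psi_j$ lies between $0$ and $2\eta I$. Hence $f_J$ is convex and $1$-smooth, with the same minimizer and minimum value as $f_\eta$.

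If $j\in J$, a two-step method nearly solves $f_J$. It first moves to $x^1=y_j$, a multiple of $\nabla f_J(0)$, where
$$\nabla f_J(y_j)=(1-2\eta)\nabla f_0(y_j)+\eta y_j+cS_jx^\star .$$
It then moves to $x^2=(\nabla f_J(y_j)-\eta y_j)/(cS_j)$ and stays there. Its coefficients depend on $j$ but not on $J$. Since $\|x^2-x^\star\|\le\Lambda/(cS)$, its loss is at most $\eta$ for large $S$.

**Distributions.** Let $\mathbf P^{(j)}$ be the law of $(f_J,0)$ when $J$ contains $j$ and contains every other index independently with probability $\eta$. Its optimal risk is at most $\eta$.

Draw $j^*$ uniformly, and draw the training sets $J_1,\dots,J_N$ according to $\mathbf P^{(j^*)}$. Given these sets, $j^*$ is uniform on $I=\bigcap_iJ_i$, because the likelihood is the same for all indices in $I$. The variable $|I|-1$ is binomial with parameters $M-1$ and $\eta^N$. Choosing $M\ge\eta^{-N-1}$ gives
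$$\mathbf E(1/|I|)\le1/(M\eta^N)\le\eta.$$

Run the learned method on $f_\eta$, and let $U$ be the set of indices $j$ for which some iterate lies in the support of $\psi_j$. Then $|U|\le K$, and $U$ depends only on $\hat\theta$. A fresh set $J$ meets $U$ with probability at most
$$K\eta+K\,\mathbf E(1/|I|)\le2K\eta.$$
When it does not, the iterates and the loss on $f_J$ agree with those on $f_\eta$.

The excess risk, averaged over $j^*$, is thus at least $(1-2K\eta)W_\eta-\eta$. Letting $\eta\to0$ completes the proof. ∎
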